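# A SHORT CONVERGENCE PROOF FOR FEDERATED LEARNING IN STREAMING SUBSPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Learning in Streaming Subspace (`FLSS`) saves communication by projecting client updates onto a shared low-dimensional subspace. Its main theorem bounds the mean squared distance to the optimum after one round. The existing proof uses a projection-error estimate, a sampling-variance computation and a long analysis of client heterogeneity.

This paper proves the theorem without these ingredients, by following one randomly chosen client. Two tangent inequalities and a telescoping sum give

$$\mathbb E\|\mathbf w_{t+1}-\mathbf w^*\|^2\le(1-\mu\eta_t\tau)\,\mathbb E\|\mathbf w_t-\mathbf w^*\|^2+\eta_t^2\tau^2G^2 .$$

This improves both constants of the original theorem, holds for every positive learning rate, and needs no smoothness. The subspace assumption is used through the same identity as in the original proof.

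## 1 INTRODUCTION

In federated learning, clients train on private data and a server averages their updates (McMahan et al., 2017). The paper *Federated Learning in Streaming Subspace*, cited below as [FLSS], compresses these updates by projecting them onto a subspace learned from the global trajectory. Its Theorem 3.4.1 shows that a round contracts the expected squared error, up to a term of order $\eta_t^2$. Both of its convergence rates follow from that theorem.

A proof has to handle two effects: ❶ the server applies only a projected average over a sample of clients, and ❷ each client drifts toward its own minimizer. In [FLSS], the first effect is handled with a virtual full-participation iterate, a count of client subsets and a singular-value bound. The second is handled with smoothness, the local minimum values and repeated splitting of inner products. Altogether, the argument takes one proposition, three lemmas and more than twenty numbered displays.

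We treat both effects by comparing the server with one random client. In mean square, the server ends the round at least as close to the optimum as this client does. At the start of the round, the client's expected loss equals the global loss. By convexity, $i$ local steps lower that expected loss by at most $i\eta_tG^2$. Substituting this into the usual expansion of a gradient step completes the proof. Our contributions are as follows:

- We prove Theorem 3.4.1 of [FLSS] in three short steps, with no auxiliary lemma, and recover both of its corollaries.
- We remove smoothness and the learning-rate restriction from the theorem. We also reduce its error constant, which is cubic in $\tau$, to $\tau^2G^2$.
- We show by examples that the new error constant is sharp, and that the subspace assumption cannot be read as a statement about unconditional means.

## 2 RELATED WORK

**Convergence of Federated Averaging.** The proof in [FLSS] follows the approach of Li et al. (2019) and Amiri et al. (2021). Both bound the sampling variance separately and measure heterogeneity by a gap $\Gamma$. A later version of the `FLSS` work (Zhang et al., 2026) keeps the same theorem and the same decomposition into three lemmas. We know of no shorter published proof of this theorem. Karimireddy et al. (2020) and Qu et al. (2023) use smoothness and separate variance estimates to obtain speedup in the number of clients, which is not our aim. Rahimi & Kalogerias (2025; 2026) prove an $\mathcal O(1/\sqrt T)$ rate for convex, possibly nonsmooth losses. They describe participation by the marginal weight of each client in the server average, and our first step takes the same view.

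**Incremental Subgradient Methods.** The closest earlier argument is Lemma 2.1 of Nedić & Bertsekas (2001). They analyze one cycle through a sum of convex functions by comparing each intermediate function value with its value at the start of the cycle, and then telescoping. Our second and third steps are a mean-square version of their argument, applied to $\tau$ copies of one random loss. That device is theirs. Our contribution is to observe that, after reduction to one client, it proves the entire `FLSS` theorem. None of these earlier results is used as a black box.

## 3 METHODOLOGY

### 3.1 PROBLEM STATEMENT

There are $N$ clients with differentiable losses $F_k:\mathbb R^D\to\mathbb R$. Let $\mathbf w^*$ minimize $F=\frac1N\sum_kF_k$, and put $F^*=F(\mathbf w^*)$. All norms are Euclidean, and

$$\Delta_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2 .$$

In round $t$, client $k$ starts from $\mathbf w^k_{t,0}=\mathbf w_t$ and takes $\tau$ steps with a deterministic learning rate $\eta_t$:

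$$\mathbf w^k_{t,i+1}=\mathbf w^k_{t,i}-\eta_t\nabla F_k(\mathbf w^k_{t,i},\xi^k_{t,i}),\qquad 0\le i<\tau. \tag{1}$$

Each stochastic gradient is unbiased given the past. As in [FLSS], these local runs are defined for all clients, whether or not they are selected.

The server draws a uniform $M$-element subset $\mathcal M_t\subseteq[N]$, independently of the past and of the local runs. It then sets

$$\mathbf g_t=\frac1M\sum_{k\in\mathcal M_t}(\mathbf w^k_{t,\tau}-\mathbf w_t),\qquad \mathbf w_{t+1}=\mathbf w_t+\Pi_t\mathbf g_t. \tag{2}$$

### 3.2 THE STREAMING SUBSPACE

In a compressed round, $\Pi_t=\mathbf P\mathbf P^{\mathrm T}$, where $\mathbf P$ is the current orthonormal basis of the subspace. In an uncompressed round, $\Pi_t=\mathbf I_D$. By linearity, projecting each client's update before averaging gives the same result as Eq. (2). The rule that updates $\mathbf P$ plays no part in the proof: $\Pi_t$ may be any orthogonal projection determined by earlier rounds.

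### 3.3 THEORETICAL ANALYSIS

The following are Assumptions 3.4.1 to 3.4.4 of [FLSS]. We write $\mathbb E_t$ for expectation over the randomness of round $t$, given the earlier rounds.

**Assumption 3.3.1** *For all $k,\mathbf v,\mathbf w$, we have $F_k(\mathbf v)\le F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf v-\mathbf w\rangle+\frac L2\|\mathbf v-\mathbf w\|^2$.*

**Assumption 3.3.2** *For all $k,\mathbf v,\mathbf w$, we have $F_k(\mathbf v)\ge F_k(\mathbf w)+\langle\nabla F_k(\mathbf w),\mathbf v-\mathbf w\rangle+\frac\mu2\|\mathbf v-\mathbf w\|^2$, where $\mu\ge0$.*

**Assumption 3.3.3** *For all $k,t,i$, we have $\mathbb E\|\nabla F_k(\mathbf w^k_{t,i},\xi^k_{t,i})\|^2\le G^2$.*

**Assumption 3.3.4** *The subspace contains the expected global update: $\mathbb E_t[\Pi_t\mathbf g_t]=\mathbb E_t[\mathbf g_t]$ for all $t$.*

Assumption 3.3.3 concerns only second moments along the iterates, and we need no uniform gradient bound. Assumption 3.3.4 is used only through its consequence

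$$\mathbb E\langle\mathbf w_t-\mathbf w^*,\Pi_t\mathbf g_t\rangle=\mathbb E\langle\mathbf w_t-\mathbf w^*,\mathbf g_t\rangle. \tag{3}$$

The notation of [FLSS] leaves the conditioning implicit. Its proof invokes the assumption in its Eq. (25), which is exactly Eq. (3) after averaging over $\mathcal M_t$. We therefore require nothing beyond what the original proof uses. Section 4.2 shows that the original theorem would be false if only the unconditional means were assumed equal.

**Theorem 3.3.1** *Under Assumptions 3.3.2 to 3.3.4, every $\eta_t>0$ satisfies*

$$\Delta_{t+1}\le(1-\mu\eta_t\tau)\Delta_t+\eta_t^2\tau^2G^2. \tag{4}$$

*In particular, Theorem 3.4.1 of [FLSS] holds: under Assumptions 3.3.1 to 3.3.4, if $0<\eta_t\le\min\{\frac1{\mu B},\frac1{L(\tau+1)}\}$, then*

$$\Delta_{t+1}\le(1-\mu\eta_tB)\Delta_t+\eta_t^2C, \tag{5}$$

*where*

$$B=\tau-\frac{\tau}{L(\tau+1)},\qquad C=(2+\mu)G^2\frac{2\tau^3+3\tau^2+\tau}{6}+(2L\tau^2+4L\tau)\Gamma+\frac{2(1+\rho_R)\tau^2G^2}{M}.$$

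*The proof is in Appendix A.2.*

Here $\Gamma=F^*-\frac1N\sum_k\inf F_k\ge0$. The number $\rho_R\in[0,1]$ is the fraction of the squared singular values of the update matrix that lies beyond rank $R$. Only the nonnegativity of these two quantities enters the proof.

**Corollary 3.3.1** *Under Assumptions 3.3.1 to 3.3.4, let $b\le\tau$ and use a constant learning rate $\eta>0$ with $\mu\eta b\le1$. Then*

$$\mathbb E F(\mathbf w_T)-F^*\le\frac L2(1-\mu\eta b)^T\Delta_0+\frac L2\sum_{t=1}^T\eta^2(1-\mu\eta b)^{T-t}\tau^2G^2. \tag{6}$$

**Corollary 3.3.2** *Under Assumptions 3.3.1 to 3.3.4 with $\mu>0$, let $\kappa=L/\mu$, $0<b\le\tau$, $\gamma\ge1$ and $\eta_t=\frac2{\mu b(\gamma+t)}$. Then, for $T\ge1$,*

$$\mathbb E F(\mathbf w_T)-F^*\le\frac{\kappa}{\gamma+T}\left(\frac{2\tau^2G^2}{\mu b^2}+\frac{\mu(\gamma+1)}2\Delta_1\right). \tag{7}$$

Taking $b=B$ recovers Corollaries 3.4.1 and 3.4.2 of [FLSS]. The details are in Appendix A.3.

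## 4 EXAMPLES

### 4.1 SHARPNESS OF THE ERROR CONSTANT

Take $D=1$, $N=2$, $M=1$ and $F_\pm(w)=\frac\mu2w^2\pm Gw$ with $\mu>0$. Run one uncompressed round from $w_0=w^*=0$, with exact gradients and $0<\eta<1/\mu$. The gradients of either client keep the same sign and have modulus $G(1-\mu\eta)^i\le G$. Hence $\Delta_0=0$ and

$$\frac{\Delta_1}{\eta^2}=G^2\Big(\sum_{i<\tau}(1-\mu\eta)^i\Big)^2\longrightarrow\tau^2G^2\qquad(\eta\to0).$$

No smaller multiple of $\tau^2G^2$ can therefore be used in Eq. (4) in general.

### 4.2 THE MEANING OF THE SUBSPACE ASSUMPTION

We show that the unconditional equality $\mathbb E[\Pi_t\mathbf g_t]=\mathbb E[\mathbf g_t]$ does not suffice for Eq. (5).

**Setup.** Take $N=M=\tau=1$, $F(p,q)=\frac12p^2+q^2$, exact gradients and $\eta=10^{-3}$. Then $\mu=1$, $L=2$, $B=\frac34$ and $\Gamma=0$, so the learning rate is admissible. Let $\mathbf w_0=\pm(1,1)$ with a fair random sign. The first update spans the line through $(1,2)$. Keep this line as the subspace.

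**Hypotheses.** Reversing the initial sign reverses every update, so $\mathbb E[\Pi_t\mathbf g_t]=\mathbb E[\mathbf g_t]=0$. By smoothness, each round lowers $F$ by at least $\eta(1-\eta)\|\Pi_t\nabla F(\mathbf w_t)\|^2\ge0$. Thus $\|\nabla F(\mathbf w_t)\|^2\le4F(\mathbf w_t)\le6$. We may take $G^2=6$, which gives $C\le42$.

**Failure of the bound.** Iterating Eq. (5) would give $\limsup_t\Delta_t\le\eta C/(\mu B)\le0.056$. However, every iterate satisfies $|2p-q|=1$, so $\Delta_t\ge\frac15$ for all $t$.

Every realized increment $\mathbf w_{t+1}-\mathbf w_t$ in this example lies in the subspace. Imposing the assumption on the already projected update is therefore also insufficient.

## 5 CONCLUSION

The convergence theorem of `FLSS` follows from comparing the server with one random client and applying the classical incremental subgradient argument. Sampling variance, projection error and heterogeneity need no separate estimates. The resulting bound is stronger than the original for every $M$, although it does not quantify any benefit from increasing $M$. Like the original, it assumes rather than proves that the subspace contains the expected update.

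## REFERENCES

[FLSS] *Federated Learning in Streaming Subspace.* Manuscript. Theorem and equation numbers attributed to [FLSS] refer to this version.

M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor. Convergence of update aware device scheduling for federated learning at the wireless edge. *IEEE Transactions on Wireless Communications*, 2021. arXiv:2001.10402.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang. On the convergence of FedAvg on non-IID data. arXiv:1907.02189, 2019.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1):109–138, 2001.

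Z. Qu, K. Lin, Z. Li, J. Zhou, and Z. Zhou. A unified linear speedup analysis of federated averaging and Nesterov FedAvg. *Journal of Artificial Intelligence Research*, 78:1143–1200, 2023.

H. Rahimi and D. Kalogerias. Convergence of agnostic federated averaging. arXiv:2507.10325, 2025.

H. Rahimi and D. Kalogerias. FedeRage: Provably convergent agnostic federated learning under general client drift. arXiv:2609.21057, 2026.

X. Zhang, X. Ou, J. Yang, L. Zhang, J. Liu, L. Shi, and Y. Liu. Communication-efficient federated learning via global dynamic projection. arXiv:2612.30475, 2026.

## A CONVERGENCE OF FLSS

### A.1 NOTATION

Fix a round $t$ and write $\eta=\eta_t$. Choose $K$ uniformly from $\mathcal M_t$. Then $K$ is uniform on $[N]$ and independent of $\mathbf w_t$ and of the local runs. Denote this client's loss, iterates and stochastic gradients by

$$f=F_K,\qquad \mathbf x_i=\mathbf w^K_{t,i},\qquad \mathbf h_i=\nabla F_K(\mathbf x_i,\xi^K_{t,i}).$$

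Thus $\mathbf x_0=\mathbf w_t$ and $\mathbf x_{i+1}=\mathbf x_i-\eta\mathbf h_i$. Unbiasedness, Jensen's inequality and Assumption 3.3.3 give

$$\mathbb E[\mathbf h_i\mid K,\mathbf x_i]=\nabla f(\mathbf x_i),\qquad \mathbb E\|\nabla f(\mathbf x_i)\|^2\le\mathbb E\|\mathbf h_i\|^2\le G^2. \tag{8}$$

We may assume $\Delta_t<\infty$, which makes all expectations below finite. For $\mu>0$, finiteness follows from $\mu\|\mathbf w_t-\mathbf w^*\|\le\|\nabla F(\mathbf w_t)\|$ and Eq. (8). For $\mu=0$ and $\Delta_t=\infty$, there is nothing to prove.

### A.2 PROOF OF THEOREM 3.3.1

**Step 1: Pass from the server to one client.** We have

$$\Delta_{t+1}=\mathbb E\|\mathbf w_t-\mathbf w^*+\Pi_t\mathbf g_t\|^2\le\mathbb E\|\mathbf w_t-\mathbf w^*+\mathbf g_t\|^2\le\mathbb E\|\mathbf x_\tau-\mathbf w^*\|^2. \tag{9}$$

For the first inequality, expand both squares. The cross terms agree by Eq. (3), and $\|\Pi_t\mathbf g_t\|\le\|\mathbf g_t\|$. The second inequality is Jensen's, because $\mathbf w_t+\mathbf g_t$ is the average of $\mathbf x_\tau$ over the choice of $K\in\mathcal M_t$.

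**Step 2: Compare with the start of the round.** The tangent inequalities for the convex function $f$, first at $\mathbf x_i$ and then at $\mathbf x_0$, give

$$\langle\nabla f(\mathbf x_i),\mathbf x_i-\mathbf w^*\rangle\ \ge\ f(\mathbf x_i)-f(\mathbf w^*)\ \ge\ f(\mathbf x_0)-f(\mathbf w^*)-\eta\sum_{j<i}\langle\nabla f(\mathbf x_0),\mathbf h_j\rangle .$$

Since $K$ is uniform and independent of $\mathbf w_t$, the expectation of $f(\mathbf x_0)-f(\mathbf w^*)$ is $\mathbb EF(\mathbf w_t)-F^*$. By strong convexity, this is at least $\frac\mu2\Delta_t$. Each inner product in the sum has expectation at most $G^2$, by Cauchy–Schwarz and Eq. (8). Using unbiasedness on the left, we obtain

$$\mathbb E\langle\mathbf h_i,\mathbf x_i-\mathbf w^*\rangle\ge\tfrac\mu2\Delta_t-i\eta G^2. \tag{10}$$

**Step 3: Telescope.** Expanding $\|\mathbf x_i-\mathbf w^*-\eta\mathbf h_i\|^2$ and applying Eqs. (8) and (10) gives

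$$\mathbb E\|\mathbf x_{i+1}-\mathbf w^*\|^2\le\mathbb E\|\mathbf x_i-\mathbf w^*\|^2-\mu\eta\Delta_t+(2i+1)\eta^2G^2 .$$

Sum over $0\le i<\tau$. Since $\sum_{i<\tau}(2i+1)=\tau^2$, we get $\mathbb E\|\mathbf x_\tau-\mathbf w^*\|^2\le(1-\mu\eta\tau)\Delta_t+\eta^2\tau^2G^2$. Together with Eq. (9), this is Eq. (4).

Finally, $B\le\tau$, and dropping nonnegative terms from $C$ gives $C\ge2G^2\cdot\frac{3\tau^2}{6}=\tau^2G^2$. Hence Eq. (4) implies Eq. (5). ∎

### A.3 PROOFS OF COROLLARIES

For any $b\le\tau$, Eq. (4) and smoothness give, respectively,

$$\Delta_{t+1}\le(1-\mu\eta_tb)\Delta_t+\eta_t^2\tau^2G^2,\qquad \mathbb EF(\mathbf w_T)-F^*\le\tfrac L2\Delta_T. \tag{11}$$

#### A.3.1 PROOF OF COROLLARY 3.3.1

Since $1-\mu\eta b\ge0$, we may iterate the first inequality of Eq. (11). The second inequality then gives Eq. (6). ∎

To recover Corollary 3.4.1 of [FLSS], take $b=B$ and use $\tau^2G^2\le C$. Its condition $\eta\le\frac1{L(\tau+1)}$ implies $\mu\eta B\le1$, because $\mu\le L$.

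#### A.3.2 PROOF OF COROLLARY 3.3.2

We use the standard induction, as in Li et al. (2019). Put $v=\frac{4\tau^2G^2}{\mu^2b^2}+(\gamma+1)\Delta_1$, so that $\Delta_1\le v/(\gamma+1)$. Suppose $\Delta_t\le v/n$, where $n=\gamma+t\ge2$. Then

$$\Delta_{t+1}\le\Big(1-\frac2n\Big)\frac vn+\frac v{n^2}=\frac{(n-1)v}{n^2}\le\frac v{n+1}.$$

Thus $\Delta_T\le v/(\gamma+T)$, and multiplying by $L/2$ gives Eq. (7). ∎

To recover Corollary 3.4.2 of [FLSS], take $b=B$, which must be positive for its learning rates to be positive. Its choice of $\gamma$ satisfies $\gamma+1=\frac{2L(\tau+1)}{\mu B}>2$, so Eq. (7) applies. The stated bound follows from $\tau^2G^2\le C$ and $\frac1{\gamma+T}\le\frac1{\gamma+T-1}$.
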